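\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dualp}[1]{\left\langle #1 \right\rangle}
\newcommand{\ds}{\dot{\sigma}}
\newcommand{\la}{\lessapprox}
\newcommand{\ga}{\gtrapprox}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\av}{\operatorname{av}_\tau}

\begin{document}

\title{Gradient Descent from Gaussian Weights Attains the Optimal Approximation Rate of Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With suitably constructed weights, ReLU networks of fixed depth and width $m$ approximate functions of Sobolev smoothness $s$ in $d$ variables with error $m^{-2s/d}$. Up to logarithms, no choice of weights does better. We prove that gradient descent attains this rate, up to logarithms and in polynomially many steps, for all $d \ge 4$, all $0 < s \le 3/2$ and any fixed number $L \ge 2$ of hidden layers. The initial hidden weights are Gaussian, the last hidden layer is mirrored, and the output carries a polynomially large factor. The main step is a coercivity estimate for the finite width neural tangent kernel, which shows that this kernel resolves about $m^2$ frequencies, one for each weight.
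\end{abstract}

\smallskip
\noindent \textbf{Keywords:} deep neural networks, optimal approximation rates, gradient descent, neural tangent kernel

\smallskip
\noindent \textbf{AMS subject classifications:} 41A25, 41A46, 65K10, 68T07

\section{Introduction}

The error of a trained network depends on how well its architecture can approximate the target and on how much of this ability the optimizer realizes. This paper shows that, for a range of Sobolev classes, gradient descent loses only logarithmic factors.

The \emph{approximation} side is well understood. For fully connected ReLU networks $f_\theta$ on $D = [0,1]^d$, of width $m$ and sufficiently large fixed depth, we have
\begin{equation} \label{eq:best}
  \sup_{\|f\|_{H^s(D)} \le 1} \, \inf_\theta \|f_\theta - f\|_{L_2(D)} \approx m^{-2s/d}
\end{equation}
up to logarithms. See \cite{SYZ19,LSYZ21,Yang24} for upper bounds and \cite{Siegel23} for the lower bound. These networks have $N \sim m^2$ weights, so the rate is $N^{-s/d}$. The upper bounds rest on explicit constructions and do not involve training.

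On the \emph{optimization} side, Gentile and Welper \cite{GW22,Welper23} proved bounds of the same type for gradient flow, using the neural tangent kernel (NTK) \cite{JGH18}. Our starting point is Welper's extension to gradient descent \cite{Welper24}. For deep networks with smooth activations on the sphere and $s < 1/2$, it gives the error $m^{-r}$ with $r < s/(8\beta)$, under the assumption that the infinite width NTK is coercive in $H^{-\beta}$. This is far from \eqref{eq:best}. The recent paper \cite{Welper26} attributes such gaps to the linearized nature of the analysis.

Sharper results are known in related settings. For shallow networks, $m$ random features give the rate $m^{-s/d}$ up to logarithms \cite{Bach17,LMX25,FW26,HLLZ26}, which is the limit for any linear space of dimension $m$. Gradient descent reaches minimax regression rates, exactly or nearly, for shallow networks \cite{NM23} and for very wide deep networks \cite{Kohler25,ZWLYZ26}. Bombari, Amani and Mondelli \cite{BAM22} show that the NTK of a deep network can be well conditioned on nearly as many data points as there are weights, in a regime where the input dimension grows with the width. We are not aware of an earlier result in which training from Gaussian weights improves on the exponent $s/d$ in the width.

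We prove that gradient descent reaches the full exponent $2s/d$ for $d \ge 4$ and $s \le 3/2$, with no assumption on the NTK. We work in the lazy regime of Chizat, Oyallon and Bach \cite{COB19}, where the comparison with a linear model is standard. The new part is that this linear model is a nearly optimal approximation space. Its $m^2$ basis functions are products of only $O(m)$ dependent random functions, so the theory of random features does not apply to it directly.

\paragraph{Overview}

We state the results in Section \ref{sec:main} and reduce them to a coercivity estimate in Section \ref{sec:gd}. Section \ref{sec:aux} develops tools for random layers, and Section \ref{sec:coercive} proves the estimate.

\paragraph{Notations}

We write $a \lesssim b$ if $a \le Cb$, and $a \la b$ if $a \le C (\log m)^C b$, where $C$ depends only on $d$, $L$ and $s$. The symbols $\gtrsim$, $\ga$ and $\sim$ are used accordingly. The width $m$ is even and sufficiently large. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(m^{-q})$ for every $q$, uniformly in all quantities that are held fixed. Euclidean and Frobenius norms are denoted by $|\cdot|$, and $L_2$ norms by $\|\cdot\|$.

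\section{Main Results}
\label{sec:main}

\subsection{Optimal Approximation by Training}

\paragraph{Network}

Let $\sigma(t) = \max(t,0)$ and $\ds = \one_{(0,\infty)}$. The network has $L \ge 2$ hidden layers of width $m$:
\begin{equation} \label{eq:network}
  \begin{gathered}
    \phi^0(x) = (1,x), \qquad h_i^\ell = w_i^\ell \cdot \phi^{\ell-1}, \qquad
    f_\theta = \frac{S}{\sqrt{m}} \sum_{i=1}^m a_i \sigma(h_i^L), \\
    \phi^\ell = \Big(1, \sqrt{2/m}\, \sigma(h_1^\ell), \dots, \sqrt{2/m}\, \sigma(h_m^\ell)\Big).
  \end{gathered}
\end{equation}
The first entry of $w_i^\ell$ is the bias, and $S$ is a fixed scale. The vector $\theta \in \real^N$, $N \sim m^2$, collects all $w_i^\ell$ and $a_i$.

\paragraph{Training}

The initial $w_i^\ell$ are independent standard Gaussian vectors, except that the last layer is mirrored to make the initial output vanish:
\[
  w_{i+m/2}^L = w_i^L, \qquad a_i = 1, \qquad a_{i+m/2} = -1, \qquad i \le m/2.
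\]
All weights are trained with one learning rate, and gradients are computed by the chain rule with $\ds$:
\begin{equation} \label{eq:gd}
  \theta^{n+1} = \theta^n - \frac{\gamma}{S^2} \nabla \mathcal{L}(\theta^n), \qquad
  \mathcal{L}(\theta) = \frac12 \|f_\theta - f\|_{L_2(D)}^2.
\end{equation}
Here $0 < \gamma \le \gamma_0$ for a small constant $\gamma_0 = \gamma_0(d,L) \le 1$.

\paragraph{Result}

\begin{theorem} \label{th:main}
  Let $d \ge 4$, $L \ge 2$ and $0 < s \le 3/2$. With probability at least $1 - Cm^{-2}$ over the initialization, we have
  \[
    \|f_{\theta^n} - f\|_{L_2(D)} \la m^{-2s/d} \|f\|_{H^s(D)}
  \]
  simultaneously for all $f \in H^s(D)$ with $\|f\|_{L_2(D)} \le 1$ and all $n$ with
  \begin{equation} \label{eq:window}
    \gamma^{-1} m^{2+6/d} \le n \le S^{1/8}.
  \end{equation}
\end{theorem}

The proof is in Section \ref{sec:proof-main}. For example, $\gamma = \gamma_0$, $n = m^4$ and $S = m^{32}$ are admissible for every $s$. We have not optimized these powers.

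The rate cannot be improved beyond logarithms by any algorithm. Indeed, \cite[Theorem 3]{Siegel23} provides $f$ with $\|f\|_{H^s(D)} \le 1$ and
\[
  \inf_\theta \|f_\theta - f\|_{L_2(D)} \gtrsim (m^2 \log m)^{-s/d}.
\]
The theorem does not cover $d \le 3$ or the optimal rate for $s > 3/2$. It also does not cover the scale $S = 1$ used in \cite{Welper24}.

\subsection{Coercivity at Finite Width}

At initialization, the NTK of the weights $w_i^L$ is the integral operator $H$ on $L_2(D)$ with kernel
\[
  H(x,y) = \frac1m \sum_{i=1}^m \ds(h_i^L(x)) \, \ds(h_i^L(y)) \, \phi^{L-1}(x) \cdot \phi^{L-1}(y).
\]
For $u \in L_2(D)$, let $\|u\|_{-s}$ be the $H^{-s}(\real^d)$ norm of its extension by zero.

\begin{theorem} \label{th:coercive}
  Let $d \ge 4$ and $L \ge 2$. With overwhelming probability, all $u \in L_2(D)$ satisfy
  \[
    \|u\|_{-3/2}^2 \la m^2 \dualp{u, Hu} + m^{-6/d} \|u\|^2.
  \]
\end{theorem}

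The proof is in Section \ref{sec:proof-coercive}. Up to logarithms, the estimate says that $H$ is polynomially well conditioned on frequencies below $m^{2/d}$. These account for about $m^2$ dimensions, while the rank of $H$ is at most $m^2$.

\subsection{Noisy Samples}

Let $(x_i,y_i) \in D \times [-1,1]$, $i \le M$, be i.i.d. samples with $\E[y_i | x_i] = f(x_i)$. Assume that the law $P_x$ of $x_i$ has a bounded density, on whose bound the constants may depend.

\begin{corollary} \label{cor:regression}
  Let $d,L,s$ be as in Theorem \ref{th:main}, $\|f\|_{H^s(D)} \le 1$ and $m \sim M^{d/(4s+2d)}$. Run \eqref{eq:gd} on the loss $\frac{1}{2M} \sum_i (f_\theta(x_i) - y_i)^2$ for $n$ steps, with $n$ as in \eqref{eq:window}. Let $\hat f$ be $f_{\theta^n}$ clipped to $[-1,1]$. Then
  \[
    \E \|\hat f - f\|_{L_2(P_x)}^2 \la M^{-2s/(2s+d)}.
  \]
\end{corollary}

This is the classical minimax rate \cite{Stone82}, obtained with only $N \sim M^{d/(2s+d)} \ll M$ weights. Kohler and Langer \cite{KL21} use the same order of width for an exact minimizer of the empirical loss.

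\section{Gradient Descent Convergence}
\label{sec:gd}

This section derives Theorem \ref{th:main} and Corollary \ref{cor:regression} from Theorem \ref{th:coercive}. Set $\bar f_\theta = f_\theta / S$, $J_\theta z = z \cdot \nabla_\theta \bar f_\theta$ and $J = J_{\theta^0}$. W.o.p.\ all initial weight matrices have spectral norm $\lesssim \sqrt m$, see \cite[Theorem 4.4.5]{Vershynin18}.

\subsection{Linearization}

The following lemma adapts the argument of \cite{COB19} to ReLU networks and discrete time.

\begin{lemma} \label{lemma:lazy}
  Let $\mu$ be a fixed probability measure on $D$ and $S \ge m^{16}$. Take norms and adjoints in $L_2(\mu)$. With probability at least $1 - Cm^{-2}$ we have $\gamma \|J\|^2 \le 1$, and for every target $y$ with $\|y\| \le 1$, gradient descent on $\frac12 \|f_\theta - y\|^2$ satisfies
  \[
    \big\| f_{\theta^n} - y + (I - \gamma JJ^*)^n y \big\| \le 1/m, \qquad n \le S^{1/8}.
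  \]
\end{lemma}

\begin{proof}
Let $T = S^{1/8} \ge m^2$ and $r = 2T/S$, and consider $|\theta - \theta^0| \le r$. By the spectral norm bounds and induction over the layers, the vectors $\phi^\ell$ and $\partial \bar f_\theta / \partial h^\ell$ have norm $\lesssim 1$ on $D$. Hence $|\nabla_\theta \bar f_\theta| \lesssim 1$, which determines $\gamma_0$. The same induction shows that each $h_i^\ell(x)$ differs from its initial value by at most $Cr$.

Let $Y$ be the set of $x$ for which some initial $|h_i^\ell(x)|$ is at most $Cr$. Outside of $Y$ no activation changes sign, so $\nabla_\theta \bar f_\theta(x)$ changes by $O(r)$. The biases are Gaussian, so $\E \mu(Y) \lesssim mr$. Thus $\mu(Y) \le m^3 r =: \epsilon^2$ with probability $1 - Cm^{-2}$. In this case, using $\bar f_{\theta^0} = 0$,
\[
  \|J_\theta - J\| \lesssim \epsilon, \qquad
  \|\bar f_\theta - J(\theta - \theta^0)\| \lesssim \epsilon |\theta - \theta^0|.
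\]
We compare $z^n = S(\theta^n - \theta^0)$ with the linear iteration started at $\bar z^0 = 0$:
\[
  z^{n+1} = z^n - \gamma J_{\theta^n}^* (f_{\theta^n} - y), \qquad
  \bar z^{n+1} = \bar z^n - \gamma J^* (J \bar z^n - y).
\]
We have $y - J \bar z^n = (I - \gamma JJ^*)^n y$ and therefore $|\bar z^n| \le n$. As long as $|z^n| \le 2T$, the bound $\|I - \gamma J^*J\| \le 1$ gives
\[
  |z^{n+1} - \bar z^{n+1}| \le |z^n - \bar z^n| + C \epsilon T.
\]
Since $\epsilon T^2 \lesssim m^{-3/2}$, induction yields $|z^n - \bar z^n| \lesssim m^{-3/2}$ and $|z^n| \le 2T$ for all $n \le T$. It follows that $\|f_{\theta^n} - J \bar z^n\| \lesssim m^{-3/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main} and Corollary \ref{cor:regression}}
\label{sec:proof-main}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $t = \gamma n \ge m^{2+6/d}$. Since $JJ^* \succeq H$, Theorem \ref{th:coercive} and the interpolation inequality $\|u\|_{-s} \le \|u\|_{-3/2}^{2s/3} \|u\|^{1-2s/3}$ give
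\[
  \|u\|_{-s}^2 \la m^{-4s/d} \dualp{u, (I + tJJ^*) u}.
\]
Choose $u = (I + tJJ^*)^{-1} f$ and use $\dualp{f,u} \lesssim \|f\|_{H^s} \|u\|_{-s}$. This yields
\begin{equation} \label{eq:ridge}
  \min_z \Big( \|f - Jz\|^2 + \frac{|z|^2}{t} \Big)
  = \dualp{f, (I + tJJ^*)^{-1} f}
  \la m^{-4s/d} \|f\|_{H^s}^2.
\end{equation}
Since $(1-\lambda)^{2n} \le (1 + n\lambda)^{-1}$ on $[0,1]$, the left hand side dominates $\|(I - \gamma JJ^*)^n f\|^2$. Lemma \ref{lemma:lazy} completes the proof, because $1/m \le m^{-2s/d}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:regression}]
Let $\mu$ be the empirical measure of the $x_i$ and let $\Pi = I - (I - \gamma JJ^*)^n$ on $L_2(\mu)$. Fix an initialization with the spectral norm bounds and \eqref{eq:ridge}. The operator $\Pi$ has norm at most one and rank at most $N$, and it does not depend on the labels. Conditionally on the $x_i$, we therefore have for every $z$
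\[
  \E \|\Pi y - f\|_{L_2(\mu)}^2 \le \|f - Jz\|_{L_2(\mu)}^2 + \frac{|z|^2}{\gamma n} + \frac NM.
\]
Insert the minimizer from \eqref{eq:ridge} and average over the $x_i$. By Lemma \ref{lemma:lazy}, we obtain $\E \|\hat f - f\|_{L_2(\mu)}^2 \la m^{-4s/d} + N/M$. The exceptional events contribute $O(m^{-2})$, since $\hat f$ and $f$ are bounded.

The clipped networks form a class of pseudo-dimension $v \lesssim N \log N$ \cite{BHLM19}. For such a class, \cite[Theorems 9.4 and 11.2]{GKKW02} give
\[
  \E \sup_F \big( \|F - f\|_{L_2(P_x)} - 2 \|F - f\|_{L_2(\mu)} \big)_+^2 \lesssim \frac{v \log M}{M}.
\]
The choice of $m$ now proves the claim.
\end{proof}

\section{Auxiliary Results}
\label{sec:aux}

\subsection{Setup}

Let $D_r$ be the closed $r$-neighborhood of $D$, and let $B = D_5$. Fix smooth cutoffs with values in $[0,1]$: $\chi_0$ equals one on $D$ and is supported in $D_1$, while $\chi_1$ equals one on $D_2$ and is supported in $D_3$.

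The highest frequency is a power of two $K \in [m^{1/d}, m^{1/2}]$. It is chosen in Section \ref{sec:proof-coercive}, and all estimates are uniform in $K$. Set
\begin{gather*}
  |z|_+ = |z| + 1/K, \qquad \Delta_z F = F(\cdot + z) - F, \qquad \Delta_z^2 = \Delta_z + \Delta_{-z}, \\
  \Theta_\eta(z) = \eta^d (1 + \eta |z|)^{-d-1}.
\end{gather*}
We use the product rule $\Delta_z^2(FG) = F \Delta_z^2 G + G \Delta_z^2 F + \sum_\pm \Delta_{\pm z} F \, \Delta_{\pm z} G$ and, for $\eta \le \alpha$, the inequalities
\begin{equation} \label{eq:theta}
  \Theta_\eta * \Theta_\alpha \lesssim \Theta_\eta \le \frac{\alpha}{\eta} \Theta_\alpha, \qquad
  \Theta_\eta(x+z) \le (1 + \eta|z|)^{d+1} \Theta_\eta(x).
\end{equation}

Let $\vartheta$ be a radial Schwartz function whose Fourier multiplier is one for $|\xi| \le 1$ and zero for $|\xi| \ge 2$, and let $\vartheta_\eta = \eta^d \vartheta(\eta\, \cdot)$. Given a power of two $1 \le A < K$, we split $F \in L_2(\real^d)$ as $F = \sum_\eta F_\eta$ over the dyadic $\eta \in [A,K]$, where
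\[
  F_A = \vartheta_A * F, \qquad
  F_\eta = (\vartheta_\eta - \vartheta_{\eta/2}) * F \quad (A < \eta < K), \qquad
  F_K = F - \vartheta_{K/2} * F.
\]
There are $O(\log m)$ pieces, so sums over $\eta$ cost only logarithms. For a weight $1 \le \rho \le K+1$, define
\[
  \rho_\eta = \Theta_\eta * \rho, \qquad
  \|F\|_{A,\rho}^2 = \sum_\eta \eta^3 \int F_\eta^2 \rho_\eta.
\]
This is a Hilbert norm with $\|F\| \lesssim \|F\|_{A,\rho} \lesssim K^2 \|F\|$. For $\rho = 1$ we write $\|F\|_A$, so that
\begin{equation} \label{eq:fourier}
  \|F\|_A^2 \sim \int \min(K, A + |\xi|)^3 |\hat F(\xi)|^2 \, d\xi.
\end{equation}
In particular, $\|\chi_0 F\|_A \lesssim \|F\|_A$ and $\|\Delta_z^2 F\|^2 \lesssim |z|_+^3 \|F\|_A^2$. Since $\vartheta$ is even, we have
\begin{equation} \label{eq:differences}
  F_\eta^2 \lesssim \int \lambda_\eta(z) |\Delta_z^2 F|^2 \, dz \quad (\eta > A),
  \qquad \lambda_\eta := |\vartheta_\eta| + |\vartheta_{\eta/2}|.
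\end{equation}
If $F$ has spectrum in $|\xi| \le 2\eta$, then $F^2 \lesssim \Theta_\eta * F^2$, and hence
\begin{equation} \label{eq:bandlimited}
  \int F^2 \rho \lesssim \int F^2 \rho_\eta.
\end{equation}

We call $E(x,y)$ an \emph{$\alpha$-kernel} if, with differences taken in $x$,
\[
  |E(x,y)| \le \Theta_\alpha(x-y), \qquad
  |\Delta_z^2 E(x,y)| \le (\alpha |z|_+)^{3/2} \Theta_\alpha(x-y) \quad (|z| \le 1/\alpha).
\]
The same letter denotes the integral operator.

\begin{lemma} \label{lemma:kernel}
  Let $A \le \alpha < K$.
  \begin{enumerate}
    \item If $\|V\| \le 1$ and $\|\Delta_z^2 V\| \le (\alpha|z|_+)^{3/2}$ for $|z| \le 1/\alpha$, then $\|V\|_A^2 \la \alpha^3$.
    \item If $E$ is an $\alpha$-kernel, then $\|EF\|_{A,\rho}^2 \la \alpha^3 \int F^2 \rho_\alpha$.
  \end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, use $\|V_\eta\| \lesssim 1$ if $\eta \le \alpha$, and \eqref{eq:differences} otherwise.

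For the second claim let $V = EF$. By Cauchy--Schwarz and \eqref{eq:theta}, we have $V^2 \lesssim \Theta_\alpha * F^2$ and, for all $z$,
\[
  |\Delta_z^2 V|^2 \lesssim \big[ (\alpha|z|_+)^3 + (\alpha|z|)^{d+1} \big] \Theta_\alpha * F^2.
\]
Thus $V_\eta^2 \lesssim \Theta_\eta * F^2$ for $\eta \le \alpha$, and $V_\eta^2 \lesssim (\alpha/\eta)^3 \Theta_\alpha * F^2$ for $\eta > \alpha$. In both cases \eqref{eq:theta} gives $\eta^3 \int V_\eta^2 \rho_\eta \lesssim \alpha^3 \int F^2 \rho_\alpha$.
\end{proof}

\subsection{Concentration}

Let $w_1, \dots, w_m$ be i.i.d.\ with law $P$ and empirical law $\hat P$. A class of sets has \emph{complexity} $v$ if it induces at most $\ee^v$ subsets on any $2m$ points. The relative deviation inequality of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL05} implies that w.o.p.\ all sets $Y$ in the class satisfy
\begin{equation} \label{eq:vc}
  \max\big\{ P(Y) - 2\hat P(Y),\ \hat P(Y) - 2P(Y) \big\} \lesssim \frac{v + \log^2 m}{m}.
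\end{equation}
The superlevel sets of an $r$-dimensional linear space of functions have complexity $\lesssim r \log m$. Complexities add under Boolean operations, and a union of $n$ classes adds $\log n$ to the largest one.

The next lemma holds uniformly over all weights $\mu_i$, so we may later choose them after seeing the sample. Its proof uses Maurey's sparsification in the manner of margin bounds \cite{SFBL98} and restricted isometry estimates \cite{RV08,HR16}.

\begin{lemma} \label{lemma:sampling}
  Fix at most $m^C$ measurable functions $X_i$. W.o.p.\ the following holds for all $b_i \in \real$, all $\mu_i > 0$, and all measurable sets $\mathcal{T} \supset \{w_1, \dots, w_m\}$ on which $\sum_i \mu_i X_i^2 \le 1$. The function $X = \sum_i b_i X_i$ satisfies
  \[
    \int_{\mathcal{T}} X^2 \, dP \la \frac1m \sum_{j=1}^m X(w_j)^2 + \frac1m \sum_i \frac{b_i^2}{\mu_i}.
  \]
\end{lemma}

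\begin{proof}
For an integer $n \le 65m$, consider all medians $\tilde X$ of $2\lceil C \log m \rceil + 1$ functions, each a linear combination of $n$ of the $X_i$. The sets $\{|\tilde X| \ge t\}$ have complexity $\lesssim n \log^2 m$. We assume \eqref{eq:vc} for all these classes.

Normalize $\sum b_i^2/\mu_i = 1$, so that $|X| \le 1$ on $\mathcal{T}$. Draw an index $i$ with probability $b_i^2/\mu_i$. For $w \in \mathcal{T}$, the variable $\mu_i X_i(w)/b_i$ has mean $X(w)$ and second moment at most one.

Let $m^{-1/2} \le t \le 1$. The mean of $n = \lceil 64/t^2 \rceil$ draws is within $t/4$ of $X(w)$ with probability at least $3/4$. The median of $2\lceil C \log m \rceil + 1$ independent means is within $t/4$ with probability at least $1 - m^{-3}$. Hence some realization $\tilde X$ is within $t/4$ of $X$ at all $w_j$, and on $\mathcal{T}$ outside of a set of measure $1/m$. Applying \eqref{eq:vc} to $\{|\tilde X| \ge 3t/4\}$ gives
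\[
  P(\mathcal{T} \cap \{|X| \ge t\}) \le 2 \hat P(|X| \ge t/2) + \frac{C \log^2 m}{t^2 m}.
\]
Integrate against $2t \, dt$. The range $t < m^{-1/2}$ contributes at most $1/m$.
\end{proof}

\subsection{Regularity of Random Layers}

A continuous map $\phi$ with first component one is \emph{regular} if it is affine on each of at most $m^C$ convex cells and satisfies, on $B$,
\begin{equation} \label{eq:regular}
  |\phi| \lesssim 1, \qquad |\phi(x) - \phi(y)| \sim |x-y|, \qquad |\nabla\phi(x) - \nabla\phi(y)| \la |x-y|_+^{1/2}.
\end{equation}
Gradients are taken in the interiors of cells. A function $h = w \cdot \phi$ with bias $w_0$ is \emph{regular} if, on $B$,
\[
  |w_0| \le \log m, \qquad |h| + |\nabla h| \la 1, \qquad |\nabla h(x) - \nabla h(y)| \la |x-y|_+^{1/2}.
\]
In both cases, second differences and first order Taylor remainders with increment $z$ are $\la |z|_+^{3/2}$. The constants in these definitions are those provided by the next lemma.

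\begin{lemma} \label{lemma:regular}
  If $\phi$ is regular and $w$ is standard Gaussian, then $w \cdot \phi$ is regular w.o.p. Moreover, w.o.p.\ all $\phi^\ell$ and $h_i^\ell$ with $\ell < L$ are regular.
\end{lemma}

\begin{proof}
The Jacobian $\nabla\phi$ takes polynomially many values. Gaussian tail bounds for these values, their differences, $\phi(0)$ and the bias give the first claim.

The map $\phi^0$ is regular. Suppose that $\phi = \phi^{\ell-1}$ is regular, and write $h = w \cdot \phi$ and $h_j = h_j^\ell$. The new layer cuts each cell into at most $(m+1)^d$ cells. The upper bounds on $|\phi^\ell|$ and on its Lipschitz constant follow from the spectral norm of the weight matrix. Next, consider the sets
\[
  \{ w : h(x) \ge 0,\ h(y) \ge 0,\ |h(x) - h(y)| \ge |\phi(x) - \phi(y)| \},
  \qquad \{ w : |h(x)| \le r \}.
\]
As $x,y \in B$ and $r$ vary, they have complexity $\lesssim \log m$, because $\phi(x)$ stays in a space of dimension $d+1$ on each cell.

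The first set has probability $\gtrsim 1$: its last condition has a fixed positive probability and does not involve the bias, and the other two hold when the bias is large. By \eqref{eq:vc}, it contains a fixed fraction of the $w_j^\ell$. This gives $|\phi^\ell(x) - \phi^\ell(y)| \gtrsim |x-y|$.

The second set has probability at most $r$, so it contains $\la mr + 1$ of the $w_j^\ell$. If $\ds(h_j(x)) \ne \ds(h_j(y))$, then $|h_j(x)| \la |x-y|$. Hence there are $\la m|x-y|_+$ such indices, and
\[
  |\nabla\phi^\ell(x) - \nabla\phi^\ell(y)|^2
  \la \frac1m \sum_j |\nabla h_j(x) - \nabla h_j(y)|^2 + |x-y|_+
  \la |x-y|_+. \qedhere
\]
\end{proof}

\subsection{Transversality}

For $g = w \cdot \phi^{L-1}$, we measure the distance to the \emph{interface} $\{g = 0\}$ with the weight
\begin{equation} \label{eq:weight}
  \rho^g = 1 + \one_B \min(K, 1/|g|).
\end{equation}
We show that the kink of a given neuron is unlikely to follow this interface. The first step is a finite width version of Berman's local nondeterminism \cite{Berman73}. Fix a maximal $1/K$-separated set $\mathcal{N} \subset B$.

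\begin{lemma} \label{lemma:lnd}
  Let $\phi = \phi^{L-1}$. W.o.p., for all $1 \le n \le \log^2 m$ and $x, x_1, \dots, x_n \in \mathcal{N}$,
  \[
    \operatorname{dist}\big(\phi(x), \operatorname{span}\{\phi(x_1), \dots, \phi(x_n)\}\big) \ga \min_i |x - x_i|^{3/2}.
  \]
\end{lemma}

\begin{proof}
Condition on a regular $\phi^{L-2}$, and write a neuron of layer $L-1$ as $h = w_0 + \bar h$. We may assume $\delta := \min_i |x - x_i| \ge 1/K$. Let $r = \delta/(Cn)$. With probability at least $1/2$, we have $|\bar h(x)| \lesssim 1$ and $|\bar h(x) - \bar h(x_i)| \ge r$ for all $i$.

For any coefficients $b_i$, regard $X = \sigma(h(x)) - \sum_i b_i \sigma(h(x_i))$ as a function of $t = w_0 + \bar h(x)$. On $|t| \le r$ it equals $\sigma(t)$ plus an affine function. Its second difference with step $r/2$ is at least $r/4$ for $|t| \le r/4$. Hence $|X| \ge r/16$ on a set of biases of length at least $r/2$, and $P(|X| \ge r/16) \gtrsim r$.

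As the points and coefficients vary, these events have complexity $\la 1$. Since $r \ga m^{-1/2}$, inequality \eqref{eq:vc} gives $\hat P(|X| \ge r/16) \gtrsim r$. Therefore $|\phi(x) - \sum_i b_i \phi(x_i)|^2 \gtrsim r^3$.
\end{proof}

\begin{lemma} \label{lemma:transversal}
  Fix the first $L-1$ layers so that Lemmas \ref{lemma:regular} and \ref{lemma:lnd} hold, and fix a regular function $h$. For standard Gaussian $w$ and $g = w \cdot \phi^{L-1}$, we have w.o.p.
  \[
    \int_B \rho^g \la 1, \qquad \|\chi_1 \sigma(h)\|_{A,\rho^g}^2 \la A^3.
  \]
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $\nu$ be a fixed measure such that every ball of radius $r$ has mass $\la \min(1, r^{d-1})$. We claim that $\int \rho^g \, d\nu \la 1$ w.o.p.

Let $[x]$ be a nearest point of $\mathcal{N}$. For $t \ge 1/K$, set $X_t = \nu\{x \in B : |g([x])| \le t\}$. Successive Gaussian conditioning and Lemma \ref{lemma:lnd} give, for $n = \lfloor \log^2 m \rfloor$ and some $\Lambda_0 \la 1$,
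\[
  \Pr\big[ |g([x_i])| \le t \text{ for all } i \le n \big]
  \le \prod_{i=1}^n \Lambda_0 t \Big( 1 + \sum_{j<i} |x_i - x_j|^{-3/2} \Big).
\]
If $|x_i - x_j| \le 4/K$ for some $j < i$, the $i$-th factor exceeds one and the lemma is not needed for it. Since $d - 1 > 3/2$, we have $\int |x - y|^{-3/2} d\nu(x) \la 1$ for all $y$. Integrating over $x_n, \dots, x_1$ yields $(\E X_t^n)^{1/n} \la t$. By Markov's inequality, $X_t \la t$ w.o.p.\ for all dyadic $t \in [1/K, m]$. For regular $g$ this implies $\nu(B \cap \{|g| \le t\}) \la t$ for $t \in [1/K,1]$. Summing over dyadic $t$ proves the claim. Lebesgue measure on $B$ gives the first assertion of the lemma.

\emph{Step 2.} Let $\varphi = \chi_1 \sigma(h)$. We show that on almost every line parallel to $z$,
\begin{equation} \label{eq:line}
  \int |\Delta_z^2 \varphi|^2 \la |z|_+^3.
\end{equation}
This is related to the boundedness of $h \mapsto |h|$ on Sobolev spaces of order below $3/2$ \cite{BM91}. It is clear for $|z| > 1$. For $|z| \le 1$, the product rule reduces it to the same bound for $\sigma(h)$ on $D_3$.

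Choose a maximal $|z|_+$-separated set of zeros $t_1 < \dots < t_n$ of $h$ on the part of the line in $B$. At distance more than $2|z|_+$ from these points we have $|\Delta_z^2 \sigma(h)| \la |z|_+^{3/2}$. For $i < n$, the derivative $h'$ along the line has mean zero on $[t_i, t_{i+1}]$. By regularity, $|h'|^2 \la t_{i+1} - t_i$ within distance $3|z|_+$ of $t_i$. The neighborhoods of the zeros thus contribute $\la |z|_+^3 (1 + \sum_{i<n} (t_{i+1} - t_i))$, which proves \eqref{eq:line}.

\emph{Step 3.} We have $\|\varphi\|_{A,\rho^g}^2 = A^3 \int \rho^g \, d\nu$ for the measure $\nu$ with density $A^{-3} \sum_\eta \eta^3 \Theta_\eta * \varphi_\eta^2$. By \eqref{eq:line}, the integral of $|\Delta_z^2 \varphi|^2$ over a ball of radius $r$ is $\la |z|_+^3 \min(1, r^{d-1})$. Together with \eqref{eq:differences} and $\|\varphi_A\|_\infty + \|\varphi_A\| \la 1$, this shows that Step 1 applies to $\nu$.
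\end{proof}

\subsection{Reproduction of One Frequency Band}
\label{sec:reproduction}

In this section $\phi$ is any regular map, $w$ is standard Gaussian, $g = w \cdot \phi$ and $1 \le \alpha < K$. We construct a version of the ridgelet reconstruction formula \cite{Candes99} for the curved level sets of $g$.

Let $q = 4d$, and let $\Omega$ be the $q$-th derivative of a nonzero real function in $C_c^\infty(-1,1)$. Write $\Omega(t) = \int \hat\Omega(\omega) \ee^{i\omega t} d\omega$. Then $\hat\Omega$ is a Schwartz function with isolated zeros, and $|\hat\Omega(\omega)| \lesssim |\omega|^q$.

Let $\varpi \ge 0$ be a fixed nonzero smooth radial function on $\real^d$, supported in $|a| \le 2$. We use two versions. The \emph{ball version} has $\varpi(0) > 0$, and the \emph{annulus version} vanishes for $|a| \le 1$.

Since the first component of $\phi$ is one, \eqref{eq:regular} implies, for $x,y \in B$,
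\begin{equation} \label{eq:nondegenerate}
  |t\phi(x) - t'\phi(y)| \gtrsim |t - t'| + |t||x-y|, \qquad
  |t\phi(y) + \nabla\phi(y) a| \sim |t| + |a|.
\end{equation}
Thus $(g(y), \nabla g(y))$ has a Gaussian density $\pi_y$ whose covariance is bounded above and below. Define
\[
  W_y = \alpha^{d+1} \, \Omega(\alpha g(y)) \, \frac{\varpi(\nabla g(y))}{\pi_y(g(y), \nabla g(y))},
  \qquad
  G(x,y) = \E\big[ \Omega(\alpha g(x)) W_y \big].
\]

A \emph{packet at $x$ of size $\epsilon$} is a random variable of the form
\[
  \int \hat\Omega(\omega) \, \ee^{i\alpha\omega g(x)} Q(\omega,w) \, d\omega,
  \qquad
  \big( \E |\partial_{\mathbf n}^j Q(\omega,w)|^4 \big)^{1/4} \le \epsilon (1 + |\omega|)^{j+2},
\]
where the bound holds for $0 \le j \le q$ and all unit directions $\mathbf n$ in $w$. For $|z| \le 1/\alpha$ and $x, x \pm z \in B$, the following are packets at $x$:
\begin{equation} \label{eq:packets}
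  \begin{aligned}
    & \Omega(\alpha g(x)) \text{ and } \alpha^{-d-1} W_x && \text{of size} \lesssim 1, \\
    & \Delta_z [\Omega(\alpha g)](x) && \text{of size} \lesssim \alpha|z|, \\
    & \Delta_z^2 [\Omega(\alpha g)](x) && \text{of size} \la (\alpha|z|)^2 + \alpha |z|_+^{3/2}.
  \end{aligned}
\end{equation}
For $W_x$, take $Q = \varpi/\pi_x$ times a smooth cutoff in $g(x)$ that equals one on $[-1,1]$. For the differences, let $\zeta_\pm = \alpha \Delta_{\pm z}\phi(x)$ and take, respectively,
\[
  Q = \ee^{i\omega w \cdot \zeta_+} - 1, \qquad
  Q = \big( 2\cos(\omega w \cdot \zeta_+) - 2 \big) + \big( \ee^{i\omega w \cdot \zeta_-} - \ee^{-i\omega w \cdot \zeta_+} \big).
\]
The sizes follow from $|\zeta_\pm| \lesssim \alpha|z|$ and $|\zeta_+ + \zeta_-| \la \alpha|z|_+^{3/2}$.

\begin{lemma} \label{lemma:packets}
  Packets $P_x$ at $x$ and $P'_y$ at $y$ of size one satisfy
  \begin{equation} \label{eq:decay}
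    |\E P_x \overline{P'_y}| \lesssim \alpha^{-1} (1 + \alpha|x-y|)^{1-q}.
  \end{equation}
  For a family of such packets indexed by a subset of $B$, any $F \in L_2$, and any random vector $\mathbf c$ in a Hilbert space,
  \begin{equation} \label{eq:bessel}
    \E \Big| \int P_x F(x) \, dx \Big|^2 \lesssim \alpha^{-d-1} \|F\|^2, \qquad
    \int \big| \E[P_x \mathbf c] \big|^2 dx \lesssim \alpha^{-d-1} \E|\mathbf c|^2.
  \end{equation}
\end{lemma}

\begin{proof}
Let $v = \alpha(\omega\phi(x) - \omega'\phi(y))$. Up to $q$ Gaussian integrations by parts in the direction of $v$ give
\[
  |\E[\ee^{iw \cdot v} Q \overline{Q'}]| \lesssim (1 + |v|)^{-q} (1 + |\omega|)^{q+2} (1 + |\omega'|)^{q+2}.
\]
By \eqref{eq:nondegenerate}, $|v| \gtrsim \alpha|\omega - \omega'| + \alpha|\omega||x-y|$. Integration over $\omega'$ bounds the left hand side of \eqref{eq:decay} by a constant times
\[
  \alpha^{-1} \int |\hat\Omega(\omega)| (1 + |\omega|)^{q+2} (1 + \alpha|\omega||x-y|)^{1-q} \, d\omega.
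\]
This proves \eqref{eq:decay}, because $|\hat\Omega(\omega)| \lesssim |\omega|^q$ near zero. Schur's test gives the first bound in \eqref{eq:bessel}. The second is its adjoint, applied to each coordinate of $\mathbf c$.
\end{proof}

Fix a real even Schwartz function $\kappa$ with $\kappa(0) = 1$ and spectrum in the unit ball. Define
\[
  \Gamma(z) = \iint \Omega(t + a \cdot z) \, \Omega(t) \, \varpi(a) \, dt \, da,
  \qquad \Gamma_\alpha = \alpha^d \Gamma(\alpha \, \cdot).
\]

\begin{lemma} \label{lemma:reproduction}
  The function $\Gamma$ and its derivatives are $O((1 + |z|)^{-q})$. Moreover:
  \begin{enumerate}
    \item Let $F$ have spectrum in $|\xi| \le 2\alpha$ for the ball version, or in $\alpha/2 \le |\xi| \le 2\alpha$ for the annulus version. Then $F = \Gamma_\alpha * \tilde F$, where $\int \tilde F^2 \rho_\alpha \lesssim \int F^2 \rho_\alpha$ for every weight $\rho$.
    \item For $0 \le k \le \alpha^{2/3}$ and $\chi \in \{\chi_0, \chi_1\}$, the kernel
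    \[
      E(x,y) = \chi(x) \big[ \one_B(y) \, \kappa(k(x-y)) \, G(x,y) - \Gamma_\alpha(x-y) \big]
    \]
    is an $\alpha$-kernel times a factor $\la \alpha^{-1/16}$.
  \end{enumerate}
\end{lemma}

\begin{proof}
The Fourier transform of $\Gamma$ is a positive multiple of
\[
  \int |\hat\Omega(\omega)|^2 |\omega|^{-d} \varpi(\xi/\omega) \, d\omega.
\]
It has $q$ continuous, rapidly decaying derivatives, which gives the decay of $\Gamma$. It is positive for $\xi \ne 0$, and also at zero for the ball version. Dividing a smooth cutoff by it gives $\tilde F$ with $|\tilde F| \lesssim \Theta_\alpha * |F|$. This proves the first claim.

For the second claim, let $y \in B$ and $\Psi = \alpha^d (1 + \alpha|x-y|)^{1-q}$. By \eqref{eq:packets} and \eqref{eq:decay},
\begin{equation} \label{eq:G}
  |G| \lesssim \Psi, \qquad |\Delta_z G| \lesssim \alpha|z| \Psi, \qquad
  |\Delta_z^2 G| \la \big[ (\alpha|z|)^2 + \alpha|z|_+^{3/2} \big] \Psi.
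\end{equation}
The same bounds hold for $\Gamma_\alpha(x-y)$ and all $y$.

If we replace $g(x)$ by $g(y) + \nabla g(y) \cdot (x-y)$ in the definition of $G$, the density $\pi_y$ cancels and we obtain exactly $\Gamma_\alpha(x-y)$. The replacement changes $g(x)$ by $w \cdot \zeta$, where $|\zeta| \la |x-y|_+^{3/2}$. Hence
\[
  |G - \Gamma_\alpha|
  \lesssim \alpha^{d+2} \, \E\big[ \one_{|g(y)| \le 1/\alpha} |w \cdot \zeta| \big]
  \lesssim \alpha^{d+1} |\zeta|
  \la \alpha^{d-1/2} (1 + \alpha|x-y|)^{3/2}.
\]
The geometric mean of this bound and $\Psi$ gives $|G - \Gamma_\alpha| \la \alpha^{-1/4} \Theta_\alpha(x-y)$. The factor $\kappa$ adds an error $\lesssim (k/\alpha) \Theta_\alpha$. For $y \notin B$ we have $|\chi \Gamma_\alpha| \lesssim \alpha^{-1} \Theta_\alpha$. Thus $|E| \la \alpha^{-1/4} \Theta_\alpha$ everywhere. Combined with \eqref{eq:G} and the product rule, this gives for $|z| \le 1/\alpha$
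\[
  |\Delta_z^2 E|
  \la \min\big\{ \alpha^{-1/4},\ (\alpha|z|)^2 + \alpha^{-1/2} (\alpha|z|_+)^{3/2} \big\} \Theta_\alpha
  \lesssim \alpha^{-1/16} (\alpha|z|_+)^{3/2} \Theta_\alpha. \qedhere
\]
\end{proof}

\section{Proof of Main Results: Coercivity}
\label{sec:coercive}

From now on $\phi = \phi^{L-1}$, $g = w \cdot \phi$ and $\rho = \rho^g$. A neuron $g$ of the last layer contributes the functions $\ds(g) \, c \cdot \phi$, $c \in \real^{m+1}$, to the range of $J$. They jump across the interface $\{g = 0\}$.

To resolve $m^2$ frequencies with $m/2$ interfaces, we need about $m$ independent jump profiles on each of them. The features $\phi$ must therefore resolve frequencies up to $m^{1/(d-1)}$ along the interface, although they only reach $m^{1/d}$ in the volume, and although the interface is built from the same features. Section \ref{sec:interface} proves this. Section \ref{sec:average} averages the resulting jumps over $g$, and Section \ref{sec:proof-coercive} replaces the average by the actual neurons.

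\subsection{Approximation along an Interface}
\label{sec:interface}

For a frequency $\beta$ and the base scale $A_1$ of the next proposition, define
\[
  \|e\|_*^2 = \|e\|_{A_1}^2 + \int_B e^2 \rho \min(\beta, 1/|g|)^3.
\]

\begin{proposition} \label{prop:interface}
  There are $\Lambda_1 \la 1$ and a power of two $\log m \le A_1 \la 1$ with the following property. W.o.p.\ over the first $L-1$ layers, there is a set of \emph{good} $w$, of overwhelming Gaussian probability, such that for good $w$:
  \begin{enumerate}
    \item The function $g$ is regular and $\int_B \rho \la 1$.
    \item Let $A_1 \le k \le \beta < K$ and $\beta^{d-1} \le m/\Lambda_1$. For each $p \in L_2(\real^d)$ with spectrum in $|\xi| \le k$, there are $c \in \real^{m+1}$ and $e \in L_2(\real^d)$ with $c \cdot \phi = p + e$ on $D_2$ and
    \begin{equation} \label{eq:interface}
      |c|^2 + \beta^{d-1} \|e\|_*^2 \la k^{d+3} \|p\|^2 + k^{3-1/8} \beta^{d-1} \int p^2 \rho_k.
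    \end{equation}
  \end{enumerate}
\end{proposition}

\begin{proof}
We assume the conclusions of Lemmas \ref{lemma:regular} and \ref{lemma:lnd}. Let $h$ be a fresh Gaussian neuron on $\phi^{L-2}$ and $h_j = h_j^{L-1}$. Fix a regular $g$. For $u \in L_2$ supported in $D_2$, set
\begin{align*}
  Z^2 & = \E_h \dualp{u, \sigma(h)}^2, &
  \hat Z^2 & = \frac1m \sum_j \dualp{u, \sigma(h_j)}^2, \\
  U & = \sup_{\|F\|_{A_1,\rho} \le 1} \dualp{u,F}, &
  U_* & = \sup_{\|e\|_* \le 1} \dualp{u,e}.
\end{align*}
The constants in Steps 1 and 2 do not depend on $A_1 \ge \log m$, which is fixed at the end of Step 2.

\emph{Step 1: One scale.} We apply Section \ref{sec:reproduction} to $\phi^{L-2}$, using the ball version. We claim that, for $A_1 \le \eta < K$ and $F \in L_2$,
\begin{equation} \label{eq:one-scale}
  \dualp{u, \Gamma_\eta * F}^2 \la \eta^{d+3} Z^2 \int_B F^2 + \eta^{3-1/8} U^2 \int F^2 \rho_\eta.
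\end{equation}
With the kernel $E$ of Lemma \ref{lemma:reproduction} for $\alpha = \eta$, $k = 0$ and $\chi = \chi_1$, we have
\[
  \dualp{u, \Gamma_\eta * F} = \E_h \Big[ \dualp{u, \Omega(\eta h)} \int_B W_y F(y) \, dy \Big] - \dualp{u, EF}.
\]
Lemma \ref{lemma:kernel} bounds the last term. By \eqref{eq:bessel}, the integral has second moment $\lesssim \eta^{d+1} \int_B F^2$. Moreover,
\[
  \Omega(\eta h) = \int \eta^2 \Omega''(\eta\tau) \, \sigma(h - \tau) \, d\tau.
\]
A shift by $|\tau| \le 1/\eta$ changes the Gaussian density of a bias in $[-\log m, \log m]$ by a bounded factor. Hence
\[
  \E_h \dualp{u, \Omega(\eta h)}^2 \lesssim \eta^2 Z^2 + \ee^{-(\log m)^2/2} \|u\|^2.
\]
Since $\|u\| \lesssim K^2 U$, the last term is absorbed in \eqref{eq:one-scale}.

\emph{Step 2: All scales.} We claim that
\begin{equation} \label{eq:population}
  U^2 \la \beta^{d-1} Z^2 + U_*^2.
\end{equation}
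The Lipschitz bound for $g$ gives $\rho_\eta \ga \min(\eta, 1/|g|)$ on $B$ for $\eta \le K$. In particular, $\rho \la \rho_K$. Let $\|F\|_{A_1,\rho} \le 1$. For $\eta > \beta$, this bound and \eqref{eq:bandlimited} show that $\|F_\eta\|_* \la 1$.

For $\eta \le \beta$, write $F_\eta = \Gamma_\eta * \tilde F$ with $\eta^3 \int \tilde F^2 \rho_\eta \lesssim 1$. Split $\tilde F = F' + F''$, where $F''$ is the restriction to $B \cap \{|g| > 2\beta/\eta^2\}$. On the rest of $B$ we have $\rho_\eta \ga \eta^2/\beta \ge \eta^d/\beta^{d-1}$. Therefore \eqref{eq:one-scale} gives
\[
  \dualp{u, \Gamma_\eta * F'}^2 \la \beta^{d-1} Z^2 + A_1^{-1/8} U^2.
\]
For $x \in B$ and $F''(y) \ne 0$, we have
\[
  \min(\beta, 1/|g(x)|)^{3/2} \, |\Gamma_\eta(x-y)| \la \eta^{3/2} \Theta_\eta(x-y).
\]
This is clear if $|g(x)| \ge 1/\eta$. Otherwise $|g(x) - g(y)| \ge \beta/\eta^2$, so $\eta|x-y| \ga \beta/\eta$, and the decay of $\Gamma$ gives the bound. By Cauchy--Schwarz, the weighted part of $\|\chi_1 (\Gamma_\eta * F'')\|_*^2$ is $\la \eta^3 \int \tilde F^2 \rho_\eta \lesssim 1$. The other part is $\la 1$ by Lemma \ref{lemma:kernel}.

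Summing over $\eta$ and taking the supremum over $F$, we obtain
\[
  U^2 \la \beta^{d-1} Z^2 + U_*^2 + A_1^{-1/8} U^2.
\]
We choose $A_1$ comparable to a large power of $\log m$ and absorb the last term. This proves \eqref{eq:population}.

\emph{Step 3: Finite width.} Let $\varphi_h = \chi_1 \sigma(h)$. Let $\mathcal{T}_g$ be the set of regular $h$ that satisfy the bound $\|\varphi_h\|_{A_1,\rho}^2 \la A_1^3$ of Lemma \ref{lemma:transversal}. We call $w$ good if the first assertion of the proposition holds, all $h_j$ belong to $\mathcal{T}_g$, and $\Pr_h[h \notin \mathcal{T}_g] \le m^{-10}$. By Lemmas \ref{lemma:regular} and \ref{lemma:transversal}, Fubini's theorem and Markov's inequality, $w$ is good w.o.p. We claim that, for good $w$,
\begin{equation} \label{eq:sample}
  Z^2 \la \hat Z^2 + U^2/m.
\end{equation}

Partition $[-m^5, m^5]^d$ into cubes $Q$ of side $m^{-5}$. Let $X_{\eta,Q}(h)$ be the mean of $(\varphi_h)_\eta$ on $Q$. This family depends only on $\phi^{L-2}$, so we may assume that Lemma \ref{lemma:sampling} holds for it and the sample $h_1, \dots, h_m$.

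Let $V$ be the Riesz representative of $u$ for the norm $\|\cdot\|_{A_1,\rho}$, and set
\[
  b_{\eta,Q} = \eta^3 \int_Q V_\eta \rho_\eta, \qquad \mu_{\eta,Q} = \eta^3 \int_Q \rho_\eta.
\]
Then $\sum b_{\eta,Q}^2/\mu_{\eta,Q} \le U^2$. By \eqref{eq:theta}, $\rho_\eta$ varies by a bounded factor on each cube, so $\sum \mu_{\eta,Q} X_{\eta,Q}^2 \la 1$ on $\mathcal{T}_g$.

For regular $h$, the function $(\varphi_h)_\eta$ has $H^1$ norm $\la 1$ and decays rapidly away from $B$. It therefore differs from its cube means, extended by zero, by $\la m^{-5}$ in $L_2$. Since $\eta^3 \rho_\eta \lesssim m^2$, we get
\[
  \Big| \dualp{u, \varphi_h} - \sum b_{\eta,Q} X_{\eta,Q}(h) \Big| \le U/m.
\]
Lemma \ref{lemma:sampling}, with the $\mu_{\eta,Q}$ rescaled by a logarithmic factor, now bounds the contribution of $\mathcal{T}_g$ to $Z^2$ as in \eqref{eq:sample}. The complement contributes $\lesssim U^2 K^4 m^{-5} (\E_h \|\varphi_h\|^4)^{1/2} \lesssim U^2/m$.

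\emph{Step 4: Duality.} If $\Lambda_1$ is a large power of $\log m$ and $\beta^{d-1} \le m/\Lambda_1$, then \eqref{eq:population} and \eqref{eq:sample} combine to
\[
  Z^2 + \beta^{1-d} U^2 \la \hat Z^2 + \beta^{1-d} U_*^2.
\]
Write $p = \Gamma_k * \tilde p$ and apply \eqref{eq:one-scale} with $\eta = k$. With $\mathcal{K}$ denoting the right hand side of \eqref{eq:interface}, we find
\[
  \dualp{u,p}^2 \la \mathcal{K} \, (\hat Z^2 + \beta^{1-d} U_*^2).
\]
Consider the map $(c,e) \mapsto c \cdot \phi - e \in L_2(D_2)$, with the left hand side of \eqref{eq:interface} as the squared norm on its domain. Its adjoint sends $u$ to an element of squared norm at least $\hat Z^2 + \beta^{1-d} U_*^2$. By the Riesz representation theorem, $p|_{D_2}$ has a preimage of squared norm $\la \mathcal{K}$. We take the preimage of minimal norm, which depends measurably on $w$ and $p$.
\end{proof}

\subsection{Averaging over Interfaces}
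\label{sec:average}

Fix the first $L-1$ layers as in Proposition \ref{prop:interface}. Given a base scale $A$, equip $\real^{m+1}$ with the Hilbert norm
\[
  |c|_w^2 = \|\chi_0 \, \ds(g) \, c \cdot \phi\|_A^2 + |c|^2/m.
\]
Define $T_w : (\real^{m+1}, |\cdot|_w) \to L_2(D)$ by $T_w c = \ds(g) \, c \cdot \phi$. For $u \in L_2(D)$, let $\|u\|_{A'} = \sup_{\|F\|_A \le 1} \dualp{u,F}$. By construction,
\begin{equation} \label{eq:T}
  |T_w^* u|_w \le \|u\|_{A'}, \qquad
  |T_w^* u|_w^2 \le m \Big| \int_D u \, \ds(g) \, \phi \Big|^2.
\end{equation}
The next proposition reverses the first inequality on average.

\begin{proposition} \label{prop:average}
  There is $A \la 1$ such that, if $K^{d/2} \le m/\Lambda_1$, then for some $1 \le \Lambda \la K^{d/2}$ and all $u \in L_2(D)$,
  \[
    \|u\|_{A'}^2 \le \Lambda \, \E |T_w^* u|_w^2 + C K^{-3} \|u\|^2.
  \]
\end{proposition}

\begin{proof}
Let $R \ge A_1$ be a power of two and $A = R^{16d}$. At the end we choose $R$ comparable to a power of $\log m$. Until then, $\la$ does not hide any dependence on $R$. We write $\E'$ for the expectation restricted to good $w$.

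Fix $F$ with $\|F\|_A \le 1$. For each dyadic $\alpha \in [A,K)$, we construct $c = c(w)$ such that
\begin{align}
  \big\| \chi_0 \big( \E'[\Omega(\alpha g) \, c \cdot \phi] - F_\alpha \big) \big\|_A^2 & \la R^{-3}, \label{eq:accuracy} \\
  \E' \av |c|_{w_\tau}^2 & \la A^{d+1} K^{d/2}. \label{eq:cost}
\end{align}
Here $w_\tau$ is $w$ with the bias lowered by $\tau$, and $\av$ is the average over $|\tau| \le 1/\alpha$. Steps 1--3 treat $\alpha > A$.

\emph{Step 1: Construction.} Set
\[
  \beta = \alpha^{d/(2d-2)}, \qquad k = \beta/R.
\]
Since $d \ge 4$, we have $\alpha^{1/2} \le \beta \le \alpha^{2/3}$. Also $k \ge R^{8d-1}$, so $k^{-1/8} \beta^{d-1} \le k^{d-1}$. We apply Section \ref{sec:reproduction} to $\phi$, using the annulus version. Write $F_\alpha = \Gamma_\alpha * \tilde F$, where $\alpha^3 \|\tilde F\|^2 \lesssim 1$, and define the random function
\begin{equation} \label{eq:p}
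  p(x) = \int_B W_y \, \kappa(k(x-y)) \, \tilde F(y) \, dy.
\end{equation}
Its spectrum lies in $|\xi| \le k$. For good $w$, let $c$ and $e$ be given by Proposition \ref{prop:interface}. With $\mathcal{I} = \alpha^{d-2} k^{-d}$, we claim that
\begin{equation} \label{eq:sizes}
  \E \|p\|^2 \lesssim \mathcal{I}, \qquad
  \E' \! \int p^2 \rho_k \la k \mathcal{I}, \qquad
  \E' \big[ |c|^2 + \beta^{d-1} \|e\|_*^2 \big] \la k^{d+3} \mathcal{I}.
\end{equation}
The first bound is \eqref{eq:bessel}, integrated over $x$. The third follows from the first two and \eqref{eq:interface}.

For the second bound, suppose that $w$ is good and $W_y \ne 0$. Then $|\nabla g(y)| \ge 1$. By regularity, one directional derivative of $g$ is at least $1/2$ on the points of $B$ within some distance $r_0 \ga 1$ of $y$. Integrating along this direction gives $\int_{|x-y| \le r} (\rho - 1) \la r^{d-1}$ for $r \le r_0$. The same holds for $r > r_0$, since $\int_B \rho \la 1$. Hence $\rho_k(y) \la k$.

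Now split $p = \sum_{i \ge 0} p^{(i)}$ by restricting \eqref{eq:p} to $2^i \le 1 + k|x-y| < 2^{i+1}$. By \eqref{eq:theta}, we have $\rho_k \la 2^{i(d+1)} k$ wherever $p^{(i)} \ne 0$. By \eqref{eq:bessel} and the decay of $\kappa$, we have $\E \|p^{(i)}\|^2 \lesssim 2^{-i(d+3)} \mathcal{I}$. The triangle inequality completes the proof of \eqref{eq:sizes}.

\emph{Step 2: Accuracy.} Let $E$ be the kernel of Lemma \ref{lemma:reproduction} with $\chi = \chi_0$. The function in \eqref{eq:accuracy} equals
\[
  E \tilde F - \chi_0 (\E - \E')[\Omega(\alpha g) p] + \chi_0 \E'[\Omega(\alpha g) e].
\]
By Lemma \ref{lemma:kernel}, the first term has squared norm $\la \alpha^{-1/8} \le R^{-3}$. The second term is smaller than any power of $m$, by Cauchy--Schwarz and \eqref{eq:sizes}.

For the third term, let $\psi$ be a standard even mollifier of radius $1/\beta$. On $D_1$ we have
\[
  e = \psi * e + c \cdot (\phi - \psi * \phi) + (\psi * p - p).
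\]
If $\Omega(\alpha g(x)) \ne 0$, then $|g| \la 1/\beta$ on the ball of radius $1/\beta$ around $x$. In the first summand we may thus replace $e$ by $\one_\Sigma e$, where $\Sigma = \{y \in B : |g(y)| \le (\log m)^C/\beta\}$. The definition of $\|\cdot\|_*$ gives $\|\one_\Sigma e\|^2 \la \beta^{-4} \|e\|_*^2$. Each summand is then an inner product $\dualp{\mathbf c, \mathbf m(x)}$ in $L_2(\real^d)$ or $\real^{m+1}$, in which $\mathbf m$ does not depend on $w$:
\[
  \begin{array}{l|l|l}
    \mathbf c & \mathbf m(x) & \text{bound for } |\mathbf c|^2 \\ \hline
    \beta^{d/2} \one_\Sigma e & \beta^{-d/2} \psi(x - \cdot) & \beta^{d-4} \|e\|_*^2 \\
    \beta^{-3/2} c & \beta^{3/2} (\phi - \psi * \phi)(x) & \beta^{-3} |c|^2 \\
    k^{d/2} (\psi * p - p) & k^{-d/2} \vartheta_k(x - \cdot) & k^d (k/\beta)^4 \|p\|^2
  \end{array}
\]
In all three cases, \eqref{eq:sizes} gives
\[
  \E' |\mathbf c|^2 \la \beta^{-3} k^{d+3} \mathcal{I} = R^{-3} \alpha^{d-2}.
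\]
Moreover, on $D_2$ and for $|z| \le 1/\alpha$,
\[
  |\mathbf m| \la 1, \qquad |\Delta_z \mathbf m| \la \beta|z|, \qquad |\Delta_z^2 \mathbf m| \la (\beta|z|_+)^{3/2}.
\]
For the second row these bounds follow from \eqref{eq:regular}, and for the others from scaling.

Let $\mathbf v(x) = \E'[\Omega(\alpha g(x)) \mathbf c]$. By \eqref{eq:packets} and \eqref{eq:bessel}, the $L_2(D_2)$ norms of $\mathbf v$, $\Delta_z \mathbf v$ and $\Delta_z^2 \mathbf v$ are $\la (R\alpha)^{-3/2}$ times $1$, $\alpha|z|$ and $(\alpha|z|_+)^{3/2}$, respectively. The product rule and the first part of Lemma \ref{lemma:kernel} give $\|\chi_0 \dualp{\mathbf v, \mathbf m}\|_A^2 \la R^{-3}$. This proves \eqref{eq:accuracy}.

\emph{Step 3: Cost.} Let $w$ be good and let $V$ be supported in $D_1$. For $x \in D_1$, the values of $\ds(g - \tau)$ at $x$ and $x \pm z$ can differ only if $|g(x) - \tau| \le (\log m)^C |z|$. Therefore
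\[
  \|\Delta_z^2 [\ds(g - \tau) V]\|^2 \lesssim \|\Delta_z^2 V\|^2 + \int_{|g - \tau| \le (\log m)^C |z|} V^2.
\]
Inserting this into \eqref{eq:differences} and using the decay of $\lambda_\eta$ gives
\begin{equation} \label{eq:jump}
  \av \|\ds(g - \tau) V\|_A^2 \la \|V\|_A^2 + \int V^2 \mathfrak{j},
  \qquad \mathfrak{j} := \av \min(K, 1/|g - \tau|)^3.
\end{equation}
We have $\mathfrak{j} \lesssim K^2 \alpha$ everywhere, and $\mathfrak{j} \lesssim |g|^{-3}$ where $|g| > 2/\alpha$. Since $\beta^3 \le \alpha^2 \le K^2$, it follows that on $B$
\[
  \mathfrak{j} \lesssim K^2 \beta^{-3} \rho \min(\beta, 1/|g|)^3 \le K^2 \rho.
\]
Apply \eqref{eq:jump} to $V = \chi_0 (p + e)$, and use \eqref{eq:fourier} and \eqref{eq:bandlimited}. This yields
\[
  \av |c|_{w_\tau}^2 \la A^3 k^3 \|p\|^2 + K^2 \int p^2 \rho_k + (A^3 + K^2 \beta^{-3}) \|e\|_*^2 + \frac{|c|^2}{m}.
\]
We have $k^3 \le \beta^3 \le K^2$ and $k^{d-1} \le \beta^{d-1} \le m$. By \eqref{eq:sizes}, the expectation $\E'$ of the right hand side is therefore
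\[
  \la A^3 K^2 k \mathcal{I} = A^3 R^{d-1} K^2 \alpha^{d/2-2} \le A^4 K^{d/2}.
\]
The last inequality uses $d \ge 4$ again. This proves \eqref{eq:cost}.

\emph{Step 4: The lowest scale.} For $\alpha = A$, use the ball version and $k = 0$ in \eqref{eq:p}. Then $p$ is a constant with $\E p^2 \lesssim A^{d-2}$. Take $c = (p, 0, \dots, 0)$ and $e = 0$. Only the first two terms of Step 2 occur, which gives \eqref{eq:accuracy}. The bound $\mathfrak{j} \lesssim K^2 \rho$ still holds. Together with \eqref{eq:jump} and $\int_B \rho \la 1$, it bounds the left hand side of \eqref{eq:cost} by $A^{d-2} (A^3 + K^2) \lesssim A^{d+1} K^{d/2}$, up to logarithms.

\emph{Step 5: Summation.} We have $\Omega(\alpha g) = \int \alpha \Omega'(\alpha\tau) \, \ds(g - \tau) \, d\tau$. Hence
\[
  \big| \dualp{u, \E'[\Omega(\alpha g) \, c \cdot \phi]} \big|
  \lesssim \E' \av \big[ |T_{w_\tau}^* u|_{w_\tau} \, |c|_{w_\tau} \big].
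\]
For good $w$ we have $|w_0| \le \log m \le \alpha$, so the shift changes the Gaussian density by a bounded factor. By Cauchy--Schwarz and \eqref{eq:cost}, the square of the last expression is $\la A^{d+1} K^{d/2} \, \E |T_w^* u|_w^2$.

We sum over $\alpha < K$, use \eqref{eq:accuracy} and $\|F_K\| \lesssim K^{-3/2}$, and take the supremum over $F$. This gives
\[
  \|u\|_{A'}^2 \le (\log m)^C \Big( A^{d+1} K^{d/2} \, \E |T_w^* u|_w^2 + R^{-3} \|u\|_{A'}^2 \Big) + C K^{-3} \|u\|^2.
\]
Choose $R \la 1$ with $R \ge A_1$ and $R^3 \ge 2 (\log m)^C$, and absorb the middle term.
\end{proof}

\subsection{Proof of Theorem \ref{th:coercive}}
\label{sec:proof-coercive}

The last step follows the leverage score argument for random features \cite{Bach17}, with each feature replaced by the operator $T_w$. We use Bernstein's inequality with intrinsic dimension, see \cite{Minsker17} and \cite[Theorem 7.7.1]{Tropp15}. If $X_i$ are independent centered self-adjoint matrices with $\|X_i\| \le \Lambda$ and $\sum_i \E X_i^2 \preceq V$, then for $t \ge \|V\|^{1/2} + \Lambda/3$,
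\begin{equation} \label{eq:bernstein}
  \Pr\Big[ \lambda_{\max}\Big( \sum_i X_i \Big) > t \Big]
  \le 4 \, \frac{\operatorname{tr} V}{\|V\|} \exp\Big( -\frac{t^2/2}{\|V\| + \Lambda t/3} \Big).
\end{equation}
Finite dimensional compression extends this to operators on a separable Hilbert space, provided that $V$ has finite trace.

\begin{proof}[Proof of Theorem \ref{th:coercive}]
The logarithmic factors in Propositions \ref{prop:interface} and \ref{prop:average} are uniform in $K$. We may therefore choose $K \ga m^{2/d}$ such that $K^{d/2} \le m/\Lambda_1$ and $\Lambda \le m/\log^3 m$. Since $d \ge 4$, this choice satisfies $K \le m^{1/2}$. Fix the first $L-1$ layers as in the propositions, and define on $L_2(D)$
\[
  \mathcal{M} = \Lambda \, \E[T_w T_w^*] + C K^{-3} I,
\]
so that $\|u\|_{A'}^2 \le \dualp{u, \mathcal{M} u}$.

For $i \le n := m/2$, let $T_i = T_{w_i^L}$ and $Y_i = \Lambda \mathcal{M}^{-1/2} T_i T_i^* \mathcal{M}^{-1/2}$. These operators are i.i.d.\ and have rank at most $m+1$. The definition of $\mathcal{M}$ gives $\E Y_i \preceq I$, and the first bound in \eqref{eq:T} gives $0 \preceq Y_i \preceq \Lambda I$.

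Apply \eqref{eq:bernstein} with $X_i = \E Y_i - Y_i$, $t = n/2$ and $V = n\Lambda(\E Y_1 + \Pi)$, where $\Pi$ is any orthogonal projection of rank one. Then $n\Lambda \le \|V\| \le 2n\Lambda$, and the failure probability is $\lesssim m\Lambda \exp(-m/(C\Lambda))$. Hence w.o.p.\ $\frac1n \sum_i Y_i \succeq \E Y_1 - \frac12 I$, which is equivalent to
\[
  \frac12 \mathcal{M} \preceq \frac{\Lambda}{n} \sum_{i=1}^n T_i T_i^* + C K^{-3} I.
\]
By the second bound in \eqref{eq:T} and the mirroring, $\frac1n \sum_i T_i T_i^* \preceq mH$. Finally, \eqref{eq:fourier} gives $\|F\|_A^2 \lesssim A^3 \|F\|_{H^{3/2}(\real^d)}^2$. We conclude that
\[
  \|u\|_{-3/2}^2
  \lesssim A^3 \|u\|_{A'}^2
  \lesssim A^3 \big( \Lambda m \dualp{u, Hu} + K^{-3} \|u\|^2 \big)
  \la m^2 \dualp{u, Hu} + m^{-6/d} \|u\|^2. \qedhere
\]
\end{proof}

\end{document}
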